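# Reducing Quasi-Likelihood to a Gaussian Likelihood for Health Care Provider Clustering

Claude

*Autonomous unpublished manuscript*

**Keywords:** clustering | latent class | Le Cam deficiency | provider profiling | quasi-likelihood

## ABSTRACT

Quasi-likelihood allows health care providers to be compared without specifying the outcome distribution, but many guarantees for clustering require a Gaussian likelihood. We determine when such a likelihood can be produced from the data. Each of $m$ providers contributes $n$ independent patients from its own unknown distribution. We assume a regression model for the mean, analytic link and working variance functions, a fixed number of bounded covariates, and nondegenerate designs and variances. We construct randomized estimates that, given their reported covariance matrices, are nearly Gaussian and centered at the true parameters. With high probability these matrices exceed the quasi-likelihood covariance by at most a prescribed factor $1+\varepsilon$. With $q>2$ bounded moments, the joint total variation error is at most of order $\min\{1,\sqrt m\,n^{1-q/2}\}$, and no procedure has a smaller worst-case order. The reduction is therefore possible if and only if $m=o(n^{q-2})$. With exponential tails, the threshold occurs at $\log m$ of order $n^{1/3}$. Below these thresholds, every Gaussian guarantee for a bounded loss transfers to the quasi-likelihood model. This gives inference after clustering, and estimation of overlapping groups, without recovery of the group memberships.

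## 1 | Introduction

Hospitals and transplant centers are routinely placed in performance tiers according to risk-adjusted patient outcomes. The analyst must decide how many tiers the data support, estimate the differences between them, and report the uncertainty. These tasks are difficult because the providers are numerous, each treats a limited number of patients, and the outcome distribution is seldom known.

Random effects, fixed effects, and latent class models are the established tools (Normand and Shahian 2007; He et al. 2013; Aitkin 1999), and they are usually fitted through a full likelihood. Liu et al. (2024) avoided this requirement by combining quasi-likelihood (Wedderburn 1974) with the fusion penalty of Ma and Huang (2017). Their simulations show the value of doing so: on overdispersed counts with three groups, a Poisson latent class model typically selected five. For sub-Gaussian errors and separated groups, they proved that the oracle estimator is a local minimizer of their criterion with probability tending to one. However, this does not justify inference when some providers are misclassified. Much more is available for Gaussian observations, including optimal estimation of overlapping groups (Wu and Yang 2020) and exact inference after selection (Rasines and Young 2023; Gao, Bien, and Witten 2024).

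It is common to borrow these tools by treating the provider estimates as Gaussian. However, small departures from normality accumulate over providers. With $m$ providers and $n$ patients each, the approximation can fail completely once $m/n\to\infty$. Bias correction (Hahn and Newey 2004) does not repair it, because skewness is of the same order.

Earlier work addresses parts of this difficulty. Chen, Deb, and Ignatiadis (2026) quantified how empirical Bayes guarantees deteriorate with the error of the normal approximation. Hall (1983) and Fan, Hall, and Yao (2007) calibrated test statistics to high accuracy. Austern and Mackey (2022) and Ramdas and Martinez-Taboada (2026) gave finite-sample confidence intervals of asymptotically Gaussian width. Each of these results concerns a particular type of procedure. A reduction in the sense of Le Cam (1964) covers all procedures at once. Grama and Nussbaum (1998) obtained one for regression in a known exponential family. Closest to our construction, Lou, Bresler, and Pananjady (2024) transformed Laplace, Erlang, and uniform observations into nearly Gaussian ones. In both papers the source family is known.

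In this paper, we construct a reduction for which the outcome distribution is unknown and may differ between providers. With $q$ moments, the error for one provider has the optimal order $n^{1-q/2}$, which is below the Berry–Esseen order for every $q>3$. With exponential tails, it is at most of order $\exp(-cn^{1/3})$, and the power $1/3$ is optimal. The variance increases by an arbitrarily small fixed fraction. Our lower bounds allow any pooling of data across providers and any fixed inflation of the variance.

Section 2 presents the model and the procedure. Section 3 states the upper and lower bounds, and Section 4 applies them to provider clustering. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 | Model and Estimation

### 2.1 | Model

Let $z_{ij}=(x_{ij},y_{ij})$ contain the covariates and outcome of patient $j=1,\dots,n_i$ at provider $i=1,\dots,m$. The vector $x_{ij}\in\mathbb R^d$ has first coordinate one. Providers are independent, and the patients of provider $i$ are independent draws from an unknown law $P_i$ with

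$$E(y_{ij}\mid x_{ij})=h(x_{ij}^\top\theta_i),\qquad \theta_i=(a_i,\beta^\top)^\top. \tag{2.1}$$

Here $h$ is the known inverse link and $a_i$ is the provider effect. The case mix and the shape of the outcome distribution may vary between providers. No group structure is imposed on the $a_i$.

For a working variance function $V$, the quasi-score is

$$\psi(z;\vartheta)=\frac{h'(x^\top\vartheta)}{V\{h(x^\top\vartheta)\}}\,\{y-h(x^\top\vartheta)\}\,x .$$

For a law $P$ with parameter $\theta$, put

$$A=-E\,\partial_\vartheta\psi(z;\theta),\qquad B=E\,\psi(z;\theta)\psi(z;\theta)^\top,\qquad \Gamma(P)=A^{-1}BA^{-1}.$$

Thus $\Gamma(P)/n$ is the usual asymptotic covariance of the quasi-likelihood estimator. If $\operatorname{var}(y\mid x)=\phi V\{h(x^\top\theta)\}$, then $\Gamma(P)=\phi A^{-1}$ is the semiparametric efficiency bound under the mean model (Chamberlain 1987). We do not require $V$ to be correct.

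Our aim is to compute estimates $T_i$ and matrices $\Sigma_i$ that behave as if

$$T_i\mid\Sigma_1,\dots,\Sigma_m\ \sim\ N(\theta_i,\Sigma_i/n_i),\quad\text{independently for } i=1,\dots,m, \tag{2.2}$$

with $\Sigma_i$ close to $\Gamma(P_i)$. This is a Gaussian linear model with known covariance. In it, weighted least squares is an exact likelihood method.

### 2.2 | Estimation Procedure

Each provider is processed separately, so we drop the index $i$. Let $|\cdot|$ be the Euclidean norm, $\gamma$ the standard normal density on $\mathbb R^d$, and $\Theta=\{\vartheta:|\vartheta|\le M\}$ the parameter set. Fix $\varepsilon\in(0,1]$ and set $\eta=\varepsilon/20$. The procedure also uses a block size $b$, a threshold $\kappa$, and an exponent $\tau$, which are specified in Section 3.

The construction rests on one identity. For points $v_1,v_2,\dots$ of a Poisson process with finite intensity measure $\Lambda$, define

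$$\mathcal K(t)=\prod_j(1-v_j^\top\nabla)\,\gamma(t). \tag{2.3}$$

The Fourier transform of $\mathcal K$ has expectation

$$E\Big\{e^{-|u|^2/2}\prod_j(1+\mathrm i\,u^\top v_j)\Big\}=\exp\Big(-\frac{|u|^2}{2}+\mathrm i\,u^\top\!\int v\,d\Lambda\Big). \tag{2.4}$$

If $\mathcal K$ were a density, a draw from it would therefore be exactly $N(\int v\,d\Lambda,I)$, whatever the shape of $\Lambda$. It takes negative values, but we prove that its negative mass is exponentially small when the points are small and $\sum_jv_jv_j^\top$ stays strictly below $I$. The first two steps below produce points of this kind.

**Step 1: Pilot.** Take $\lfloor\eta n/b\rfloor$ disjoint blocks of $b$ patients. From each block compute a triple $(\tilde\theta,\bar f,\tilde B)$:

- $\tilde\theta$ minimizes over $\Theta$ the length of the block average of $\psi_0(z;\vartheta)=x\{y-h(x^\top\vartheta)\}$;
- $\bar f$ is the block average of the functions $\psi(z;\cdot)$;
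- $\tilde B$ is the block average of $\psi(z;\tilde\theta)\psi(z;\tilde\theta)^\top$.

Measure the distance between two triples by

$$b^{1/2}\big(|\tilde\theta-\tilde\theta'|+\|\bar f-\bar f'\|_{\mathcal H}\big)+b^{\tau}\|\tilde B-\tilde B'\|, \tag{2.5}$$

where $\|\cdot\|_{\mathcal H}$ is the $L^2$ norm on a small complex neighborhood of $\Theta$ (Appendix A.3). Keep the triple that is the center of the smallest ball containing more than half of the triples. For this triple, set

$$\tilde f=\bar f-\bar f(\tilde\theta),\qquad \tilde A=-\partial\tilde f(\tilde\theta),\qquad \Sigma=(1+\varepsilon/2)\,\tilde A^{-1}\tilde B\tilde A^{-\top}.$$

**Step 2: Unbiased Poisson sample.** For a small function $e$, let $\Psi(e)$ be the solution $v$ near zero of $(\tilde f+e)(\tilde\theta+v)=0$. Write its Taylor series as $\Psi(e)=\sum_{k\ge1}\Psi_k(e,\dots,e)$, with $\Psi_k$ symmetric and $k$-linear. Define

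$$X_1=\tilde A^{-1}\psi(z;\tilde\theta),\qquad X_k=\Psi_k(\bar\psi_1-\tilde f,\dots,\bar\psi_k-\tilde f)\quad(k\ge2).$$

Here $z$ is one unused patient, and $\bar\psi_1,\dots,\bar\psi_k$ are averages of $\psi(z;\cdot)$ over $k$ disjoint blocks of $b$ unused patients. Draw independent Poisson counts $N_k$ with means

$$\lambda_1=(1-3\eta)n,\qquad \lambda_k=4^{-k}\eta n/b\quad(k\ge2).$$

Compute $N_k$ copies of $X_k$, always from new patients, and turn each copy into the point

$$w=\sqrt n\,\Sigma^{-1/2}X_k/\lambda_k. \tag{2.6}$$

**Step 3: Gaussian draw.** Call $w$ small if $|w|\le\kappa$ and large otherwise. Form (2.3) from the points $w/\sqrt{1-\eta}$ with $w$ small, and draw $Z_1$ from the density proportional to $\max(\mathcal K,0)$.

If there is exactly one large point $w$, draw $Z_2$ from the density $\gamma(t)\{1+\operatorname{clip}(w^\top t/\sqrt\eta)\}$, where clip truncates to $[-1,1]$. Otherwise draw $Z_2$ from $\gamma$. Set

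$$Z=\sqrt{1-\eta}\,Z_1+\sqrt\eta\,Z_2,\qquad T=\tilde\theta+n^{-1/2}\Sigma^{1/2}Z. \tag{2.7}$$

**ALGORITHM 1 |** Gaussian reduction for one provider.

1. Compute $\tilde\theta$ and $\Sigma$ by Step 1. If there is no pilot block, or if $\tilde A$ or $\tilde B$ is singular, return $(0,I)$.
2. Generate the points (2.6). If the patients run out, return $(\tilde\theta,\Sigma)$.
3. Compute $T$ by (2.7) and return $(T,\Sigma)$.

Several ingredients are borrowed. Fixing a variance through a pilot sample goes back to Stein (1945), and the rule for selecting a block is from Hsu and Sabato (2016). Step 2 combines Taylor debiasing on separate subsamples (Koltchinskii and Li 2023) with random sampling of the terms of a series (Rhee and Glynn 2015). Identity (2.4) is an instance of the Poisson estimator (Beskos et al. 2006), and similar products appear in McLeish and Small (1992). Sampling from the positive part of a signed kernel follows Lou, Bresler, and Pananjady (2024). What removes the need to know the distribution is that the observations themselves are the coefficients of the operator in (2.3).

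## 3 | Theoretical Properties

We use the following conditions, where $d$ is fixed and $M$ is a known constant.

**(C1)** The functions $h$ and $V\circ h$ are real analytic on $\mathbb R$, with $h'>0$ and $V\circ h>0$.

**(C2)** Model (2.1) holds with $|\theta|\le M$ and $E(xx^\top)\succeq I/M$. Almost surely, $|x|\le M$ and $\operatorname{var}(y\mid x)\ge1/M$.

**(C3)** Either (a) $E|y|^q\le M$ for a given $q>2$, or (b) $E\exp(|y|/M)\le2$.

Condition (C1) covers the linear model, the log link with a power or negative binomial variance, and the logit and probit links with binomial variance. Condition (C3b) allows binary, Poisson, and negative binomial outcomes.

Let $\mathcal P_q$ and $\mathcal P_{\exp}$ be the classes of laws satisfying (C2) together with (C3a) and (C3b), respectively. For $\mathcal P_q$, take $b$ to be a sufficiently large constant, $\kappa=1/\log n$, and $\tau=\min(1/2,1-2/q)$. For $\mathcal P_{\exp}$, take $b=\lceil n^{1/3}\rceil$, $\kappa$ a sufficiently large constant multiple of $b/\sqrt n$, and $\tau=1/2$.

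Positive constants $c,C$ may change between occurrences. They depend only on fixed quantities such as $h,V,d,M,q,\varepsilon$, and never on $m$, the $n_i$, or the $P_i$. Total variation distance is written TV.

**Theorem 3.1.** *Assume (C1) and fix $\varepsilon\in(0,1]$. Suppose that all $P_i$ lie in $\mathcal P_q$, or that all lie in $\mathcal P_{\exp}$. Set $r(n)=n^{1-q/2}$ in the first case and $r(n)=\exp(-cn^{1/3})$ in the second. The outputs of Algorithm 1 satisfy*

$$\Pr\{\Gamma(P_i)\preceq\Sigma_i\preceq(1+\varepsilon)\Gamma(P_i)\}\ge1-C\exp(-cn_i^{2/3}). \tag{3.1}$$

*Let $T_i^\circ=\theta_i+n_i^{-1/2}\Sigma_i^{1/2}\xi_i$, where the $\xi_i$ are independent $N(0,I)$ vectors, independent of the $\Sigma_i$. Then the joint laws satisfy*

$$\mathrm{TV}\big\{(T_i,\Sigma_i)_{i\le m},\,(T_i^\circ,\Sigma_i)_{i\le m}\big\}\le\Delta:=C\Big\{\sum_{i=1}^m r(n_i)^2\Big\}^{1/2}. \tag{3.2}$$

Ordinary estimates do not have this property, even when they are unbiased. Suppose that $y_{ij}-a_i+1$ is standard exponential and $n_i=n$. Let $U_i$ be the standardized error of the sample mean, with or without added Gaussian noise of variance $O(1/n)$. Then $m^{-1/2}\sum_iU_i^3$ has bounded variance and mean of order $\sqrt{m/n}$. The distance from joint normality therefore tends to one when $m/n\to\infty$. For the same data, (3.2) tends to zero whenever $\log m=o(n^{1/3})$.

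We next show that these rates cannot be improved. It suffices to consider the weaker goal of reproducing only the provider effects, with a common variance. For $n_i=n$ and $\sigma>0$, define the Le Cam deficiency

$$\mathcal D_{m,n}(\mathcal P)=\inf_{\widehat{\boldsymbol a}}\ \sup_{P_1,\dots,P_m\in\mathcal P}\mathrm{TV}\big\{\widehat{\boldsymbol a},\,N(\boldsymbol a,\sigma^2I_m/n)\big\}.$$

Here $\boldsymbol a=(a_1,\dots,a_m)^\top$, the laws share the same $\beta$, and the infimum is over all randomized functions of the data from all providers.

**Theorem 3.2.** *Assume (C1), let $M$ be sufficiently large, and fix $\sigma^2>\sup_{P\in\mathcal P}\Gamma_{11}(P)$ for the class considered. For all sufficiently large $n$ and all $m\ge1$,*

$$c\min\{1,\sqrt m\,n^{1-q/2}\}\le\mathcal D_{m,n}(\mathcal P_q)\le C\min\{1,\sqrt m\,n^{1-q/2}\}, \tag{3.3}$$

$$c\min\{1,\sqrt m\,e^{-Cn^{1/3}}\}\le\mathcal D_{m,n}(\mathcal P_{\exp})\le C\sqrt m\,e^{-cn^{1/3}}. \tag{3.4}$$

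*The lower bounds hold for every fixed $\sigma>0$. The lower bound in (3.3) also holds if it is known that $\beta=0$ and $\operatorname{var}(y\mid x)=\phi V\{h(x^\top\theta)\}$ for a given $\phi>0$, with $M$ large enough depending on $\phi$.*

Thus, as $n\to\infty$, the reduction is possible under $q$ moments exactly when $m=o(n^{q-2})$. Knowing the variance function and the dispersion does not move this threshold. Below the threshold, Theorem 3.1 has the following consequence.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, apply any procedure to $(T_i,\Sigma_i)_{i\le m}$, and take any loss with values in $[0,1]$. Its risk differs by at most $\Delta$ from its risk in model (2.2), averaged over the $\Sigma_i$.*

*Suppose further that $n=\min_in_i\to\infty$, and that $m=o(n^{q-2})$ for $\mathcal P_q$ or $\log m=o(n^{1/3})$ for $\mathcal P_{\exp}$. Then $\varepsilon$ can be sent to zero so slowly that $\Delta\to0$ and $\max_i\|\Sigma_i-\Gamma(P_i)\|\to0$ in probability, uniformly over the class.*

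The corollary covers coverage probabilities, misclassification proportions, false discovery rates, and the probability of selecting the correct number of groups.

## 4 | Application

We give two consequences for provider clustering. Each combines Theorem 3.1 with known Gaussian results. Let $\hat a_i$ be the first coordinate of $T_i$, and let $s_i^2=(\Sigma_i)_{11}/n_i$. Let $\zeta_1,\dots,\zeta_m$ be new independent standard normal variables, with distribution function $\Phi$.

### 4.1 | Inference After Clustering

Standard errors obtained by refitting on estimated groups ignore the fact that the groups were chosen from the same data. The Gaussian splitting of Rasines and Young (2023) accounts for this selection. Fix $\omega>0$ and put

$$\hat a_i^+=\hat a_i+\omega s_i\zeta_i,\qquad \hat a_i^-=\hat a_i-s_i\zeta_i/\omega .$$

**Corollary 4.1.** *Under the conditions of Theorem 3.1, let $(t_1,\dots,t_m)\ne0$ be any function of $(\hat a_i^+,s_i)_{i\le m}$. Then*

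$$\sup_{u\in\mathbb R}\left|\Pr\left[\frac{\sum_it_i(\hat a_i^--a_i)}{\{(1+\omega^{-2})\sum_it_i^2s_i^2\}^{1/2}}\le u\right]-\Phi(u)\right|\le\Delta .$$

For example, one may cluster the $\hat a_i^+$ by a fusion penalty, using any tuning rule and any local minimizer, and let the $t_i$ contrast two of the resulting groups. The corollary gives a confidence interval for the difference between their average true effects. The effects need not be separated, and they need not form groups at all.

### 4.2 | Overlapping Groups

Let $n_i=n$ and $a_i=a_0+e_i/\sqrt n$, where $a_0$ is a known reference value and the $e_i$ are independent draws from a distribution $\nu$ on $[-M,M]$. The laws $P_i$ may depend on the $e_i$, and the sampling model holds conditionally on them. In this regime the groups differ by a bounded number of standard errors. For a fixed $\nu$ with at least two atoms, a positive fraction of providers is misclassified even with Gaussian outcomes.

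Suppose that $\sigma^2$ is a known constant with $\sigma^2\ge(1+\varepsilon)\Gamma_{11}(P_i)$ for all $i$. Define

$$Y_i=\sqrt n(\hat a_i-a_0)+(\sigma^2-ns_i^2)_+^{1/2}\zeta_i .$$

**Corollary 4.2.** *In this setting, under the conditions of Theorem 3.1, $(Y_1,\dots,Y_m)$ is within $C\sqrt m\,r(n)$ in total variation of an independent sample from $\nu*N(0,\sigma^2)$. If $m\to\infty$ and $\sqrt m\,r(n)\to0$, the following hold.*

*(i) For a given $K$, some estimator has 1-Wasserstein error $O_p(m^{-1/(4K-2)})$, uniformly over $\nu$ with at most $K$ atoms.*

*(ii) Let $\nu$ be fixed, with exactly $K$ atoms, all in $(-M,M)$, and let an upper bound on $K$ be known. Fit Gaussian mixtures with variance $\sigma^2$ and means in $[-M,M]$ to the $Y_i$ by maximum likelihood. Then BIC selects $K$ with probability tending to one. The resulting estimates of the ordered group effects $\boldsymbol\delta$ satisfy*

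$$\sqrt{mn}\,(\widehat{\boldsymbol\delta}-\boldsymbol\delta)\to N(0,\Omega)$$

*in distribution, where $\Omega$ is the block for the means in the inverse Fisher information of the Gaussian mixture.*

Hence latent class analysis of the $Y_i$ finds the number of groups, and estimates their effects at the oracle rate $(mn)^{-1/2}$, although the outcome distribution is unspecified.

## 5 | Discussion

We have shown that quasi-likelihood data can be converted into a Gaussian linear model with almost the same information matrix. We have also determined how many providers this conversion can accommodate. Within that range, clustering guarantees need only be proved for Gaussian data.

The results are theoretical. The estimates are randomized, the constants have not been optimized, and we have not studied computation or numerical performance. In particular, we make no claim of accuracy for centers with only a few dozen patients. The assumptions exclude dependence between patients and covariates that are constant within a provider.

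Theorem 3.2 concerns the reduction as a whole, so a particular task may remain feasible beyond the threshold. The lower bound in (3.4) uses outcomes whose range grows with $n$. For binary outcomes the upper bound applies, but we do not know the optimal exponent. Extensions to censored outcomes and to a growing number of covariates also remain open.

## Appendix

We use the Hellinger distance, defined by $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $H^2\le\mathrm{TV}\le\sqrt2H$ and does not increase under a common randomization. Its square is subadditive over independent coordinates. We also use the formula $E\prod_j\{1+g(v_j)\}=\exp(\int g\,d\Lambda)$ for a Poisson process with finite intensity $\Lambda$ and a bounded function $g$.

### A.1 | Negative Mass of the Kernel

**Lemma A.1.** *Let $\delta\in(0,1)$. There are $\kappa_0,c,C>0$, depending only on $\delta$ and $d$, with the following property. If finitely many vectors satisfy $|v_j|\le\kappa\le\kappa_0$ and $\sum_jv_jv_j^\top\preceq(1-\delta)I$, then the kernel (2.3) satisfies*

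$$\int\max(-\mathcal K,0)\le Ce^{-c/\kappa^2}.$$

*Proof.* Let $S=\sum_jv_j$. For $z\in\mathbb C^d$, integration by parts gives

$$\mathcal L(z):=\int e^{z^\top t}\mathcal K(S+t)\,dt=e^{z^\top z/2}\prod_j(1+z^\top v_j)e^{-z^\top v_j}. \tag{A.1}$$

Put $R=\delta/(4\kappa)$. For real $s$ with $|s|\le R$, let $v_j'=v_j/(1+s^\top v_j)$. Since $|s^\top v_j|\le\delta/4$, we have $|v_j'|\le2\kappa$ and

$$\sum_jv_j'v_j'^\top\preceq\frac{1-\delta}{(1-\delta/4)^2}I\preceq(1-\delta/2)I .$$

On this ball, $F=\log\mathcal L$ has gradient $s+\sum_j(v_j'-v_j)$ and Hessian $Q_s=I-\sum_jv_j'v_j'^\top$. Thus $(\delta/2)I\preceq Q_s\preceq I$. As $F$ and $\nabla F$ vanish at zero,

$$\delta|s|^2/4\le F(s)\le|s|^2/2. \tag{A.2}$$

We have $1+(s+\mathrm iu)^\top v_j=(1+s^\top v_j)(1+\mathrm iu^\top v_j')$. Fourier inversion of $e^{s^\top t}\mathcal K(S+t)$ therefore yields

$$\mathcal K(S+t)=(2\pi)^{-d}e^{F(s)-s^\top t}\int e^{\mathrm iu^\top\{\nabla F(s)-t\}}G_s(u)\,du, \tag{A.3}$$

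where

$$G_s(u)=\exp\Big\{-\tfrac12u^\top Q_su+\sum_j\chi(u^\top v_j')\Big\},\qquad \chi(x)=\log(1+\mathrm ix)-\mathrm ix-\frac{x^2}{2}.$$

For real $x$, $\operatorname{Re}\chi(x)\le0$. Also $\chi'(x)=-\mathrm ix^2/(1+\mathrm ix)$, so $|\chi(x)|\le|x|^3/3$. Consequently,

$$|G_s(u)|\le e^{-\delta|u|^2/4},\qquad \big|G_s(u)-e^{-u^\top Q_su/2}\big|\le\kappa|u|^3e^{-\delta|u|^2/4}.$$

The integral of $G_s$ is real, since $G_s(-u)=\overline{G_s(u)}$. It is at least $(2\pi)^{d/2}-C\kappa$, which is positive when $\kappa_0$ is small.

Let $R_1=\delta R/4=\delta^2/(16\kappa)$, and take $\kappa_0$ small enough that $R_1\ge1$. If $|t|<R_1$, then (A.2) shows that $F(s)-s^\top t$ is positive on $|s|=R$, while it is zero at $s=0$. It therefore has an interior minimizer, at which $\nabla F(s)=t$. With this $s$, (A.3) gives $\mathcal K(S+t)>0$.

If $|t|\ge R_1$, take $s=R_1t/|t|$. Then (A.2) and (A.3) give

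$$|\mathcal K(S+t)|\le Ce^{R_1^2/2-R_1|t|}\le Ce^{-R_1^2/4}e^{-|t|/4}.$$

Integration over $|t|\ge R_1$ completes the proof. ∎

### A.2 | From a Poisson Sample to a Gaussian Vector

**Lemma A.2.** *Fix $\eta\in(0,1/2)$ and $\ell\ge1$, and let $\kappa\in(0,1]$. Apply Step 3 to a Poisson process whose finite intensity satisfies $\int ww^\top d\Lambda\preceq(1-2\eta)I$. Put $\Lambda_\ell=\int_{|w|>\kappa}|w|^\ell d\Lambda$. Then*

$$H\Big\{Z,\ N\Big(\int w\,d\Lambda,\ I\Big)\Big\}\le C\big(e^{-c/\kappa^2}+\Lambda_\ell+\kappa^{-2\ell}\Lambda_\ell^2\big),$$

*where $c,C$ depend only on $\eta,\ell,d$.*

*Proof.* By enlarging $C$, we may assume that $\kappa$ is below any fixed positive constant.

*Small points.* Let $\Lambda'$ be the intensity of the rescaled small points $v_j$. These satisfy $|v_j|\le2\kappa$, and $\int vv^\top d\Lambda'\preceq(1-\eta)I$.

We first show that $E\|\mathcal K\|_1^2\le C$. Let $s$ be plus or minus a coordinate vector. Since $0<(1+x)e^{-x}\le1$ for $|x|<1$, (A.1) gives

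$$|\mathcal L(s+\mathrm iu)|^2\le e^{1-|u|^2}\prod_j\{1+e^{4\kappa}(u^\top v_j)^2\}.$$

For small $\kappa$, the expectation of the right side is at most $\exp(1-\eta|u|^2/2)$. By Plancherel's theorem, $E\int e^{2s^\top t}\mathcal K(S+t)^2dt\le C$. The sum of $e^{2s^\top t}$ over the $2d$ choices of $s$ has an integrable reciprocal. The Cauchy–Schwarz inequality now proves the claim.

Fubini's theorem and (2.4) then show that $E\mathcal K$ is the density of $N(\mu',I)$, where $\mu'=\int v\,d\Lambda'$. Let $W$ be the negative mass of $\mathcal K$. Since $\int\mathcal K=1$, its normalized positive part is at $L^1$ distance $2W$ from $\mathcal K$. Hence

$$\mathrm{TV}\{Z_1,N(\mu',I)\}\le EW .$$

Each entry of $\sum_jv_jv_j^\top$ is a Poisson sum whose jumps and variance are at most $4\kappa^2$. By Bernstein's inequality, the event $\sum_jv_jv_j^\top\preceq(1-\eta/2)I$ fails with probability at most $Ce^{-c/\kappa^2}$. On this event, apply Lemma A.1 with $\delta=\eta/2$ and $2\kappa$ in place of $\kappa$. Off it, use $EW^2\le C$ and Cauchy–Schwarz. We obtain $EW\le Ce^{-c/\kappa^2}$, and thus

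$$H\{Z_1,N(\mu',I)\}\le Ce^{-c/\kappa^2}. \tag{A.4}$$

*Large points.* Let $\Lambda''$ be the intensity of the points $w/\sqrt\eta$ with $w$ large. Its total mass $p$ and the vector $\mu''=\int v\,d\Lambda''$ satisfy $p+|\mu''|\le C\kappa^{-\ell}\Lambda_\ell$. We may assume that $|\mu''|\le1$, since otherwise the asserted bound is trivial.

The density of $Z_2$ is $\gamma g_1$, where

$$g_1(t)=1+e^{-p}\int\operatorname{clip}(v^\top t)\,d\Lambda''(v)\ge1-pe^{-p}\ge\tfrac12 .$$

The density of $N(\mu'',I)$ is $\gamma g_2$, where $g_2(t)=\exp(t^\top\mu''-|\mu''|^2/2)$. Direct integration gives

$$\|g_2-1-t^\top\mu''\|^2_{L^2(\gamma)}=e^{|\mu''|^2}-1-|\mu''|^2\le|\mu''|^4 .$$

Since $g_1\ge1/2$, the Hellinger distance is at most $\|g_1-g_2\|_{L^2(\gamma)}$. Using $|x-\operatorname{clip}(x)|\le|x|^\ell$ and Minkowski's inequality, we find

$$H\{Z_2,N(\mu'',I)\}\le C\Lambda_\ell+p|\mu''|+|\mu''|^2. \tag{A.5}$$

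The small and large points form independent Poisson processes, so $Z_1$ and $Z_2$ are independent. Moreover, $\sqrt{1-\eta}\,\mu'+\sqrt\eta\,\mu''=\int w\,d\Lambda$. Combining (A.4) and (A.5) proves the lemma. ∎

### A.3 | Proof of Theorem 3.1

Consider one provider, with law $P$, parameter $\theta$, and $\Gamma=\Gamma(P)$. We may assume that $n$ is large. Under (C3b) the fourth moment is bounded, and we put $q=4$ in the moment calculations. The constants up to (A.10) do not depend on $b$, which is taken to exceed a sufficiently large constant.

*Preliminaries.* By (C1), there is a bounded open complex neighborhood $D$ of $\Theta$ on which $\psi(z;\cdot)$ and $\psi_0(z;\cdot)$ are holomorphic and bounded by $C(1+|y|)$, uniformly over $|x|\le M$. Let $\mathcal H$ be the Hilbert space of square integrable holomorphic maps from $D$ to $\mathbb C^d$. By the mean value property and Cauchy's estimates, the values and first two derivatives of $e\in\mathcal H$ are bounded by $C\|e\|_{\mathcal H}$ on a fixed smaller neighborhood of $\Theta$.

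Put $f=E\psi(z;\cdot)$ and $f_0=E\psi_0(z;\cdot)$. Then $f(\theta)=f_0(\theta)=0$ and $\partial f(\theta)=-A$. By (C1)–(C3), the symmetric matrices $A,B,\Gamma$ have eigenvalues in $[c,C]$.

The Marcinkiewicz–Zygmund and Bernstein inequalities hold for sums of independent Hilbert space variables (Pinelis 1994). For a block average $\bar\psi$, they give

$$E\|\bar\psi-f\|_{\mathcal H}^q\le Cb^{-q/2},\qquad \Pr(\|\bar\psi-f\|_{\mathcal H}>t)\le2e^{-cb\min(t,t^2)}, \tag{A.6}$$

where the second bound requires (C3b). The same bounds hold for $\psi_0$.

*The pilot.* For $\vartheta\in\Theta$, monotonicity of $h$ and (C2) give $(\theta-\vartheta)^\top f_0(\vartheta)\ge c|\theta-\vartheta|^2$. In any block, $|\bar\psi_0(\tilde\theta)|\le|\bar\psi_0(\theta)|$ by the definition of $\tilde\theta$. Hence

$$c|\tilde\theta-\theta|\le|f_0(\tilde\theta)|\le C\|\bar\psi_0-f_0\|_{\mathcal H}.$$

Replacing $\tilde\theta$ by $\theta$ in $\tilde B$ changes it by at most $C|\tilde\theta-\theta|$ times the block average of $1+y^2$. After this replacement, its expected distance from $B$ is at most $Cb^{-\tau}$, by the von Bahr–Esseen inequality with exponent $\min(2,q/2)$.

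Markov's inequality therefore gives a constant $C_1$ such that each triple lies within $C_1$ of $(\theta,f,B)$, in the distance (2.5), with probability at least $3/4$. Let $\mathcal E$ be the event that this holds for more than half of the triples. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le e^{-cn/b}$.

On $\mathcal E$, the selected ball has radius at most $2C_1$ and contains one of these triples. Its center is therefore within $3C_1$ of $(\theta,f,B)$. In particular, $|\bar f(\tilde\theta)|\le Cb^{-1/2}$, and

$$|\tilde\theta-\theta|+\|\tilde f-f\|_{\mathcal H}+\|\tilde A-A\|\le Cb^{-1/2},\qquad \|\Sigma-(1+\varepsilon/2)\Gamma\|\le Cb^{-\tau}. \tag{A.7}$$

This proves (3.1). We now condition on a pilot sample in $\mathcal E$.

*The expansion.* For $e\in\mathcal H$, consider the map

$$v\mapsto v+\tilde A^{-1}(\tilde f+e)(\tilde\theta+v)$$

on the complex ball $|v|\le r_1$. Its derivative has norm at most $C(r_1+\|e\|_{\mathcal H})$, and its value at zero has length at most $C\|e\|_{\mathcal H}$. Choose a small constant $r_1$ and then a small constant $r_0$. For $\|e\|_{\mathcal H}<r_0$, the map sends the ball into itself and contracts by a factor $1/2$.

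Its unique fixed point is $\Psi(e)$. As a uniform limit of holomorphic iterates, $\Psi$ is holomorphic, with $|\Psi|\le r_1$ and $\Psi(0)=0$. Its Taylor series therefore converges for $\|e\|_{\mathcal H}<r_0$. Cauchy's estimate and the polarization inequality (Mujica 1986) bound the multilinear norms:

$$\|\Psi_k\|\le r_1r_0^{-k}k^k/k!\le C_0^k .$$

Differentiation gives $\Psi_1(e)=\tilde A^{-1}e(\tilde\theta)$. The iterates are real when $e$ is real at real arguments, so every $X_k$ is real.

By (A.7), for large $b$ we have $\|f-\tilde f\|_{\mathcal H}<r_0$ and $|\theta-\tilde\theta|\le r_1$. Since $f(\theta)=0$, uniqueness gives $\Psi(f-\tilde f)=\theta-\tilde\theta$. Independence of the blocks, together with (A.6) and (A.7), now yields

$$\sum_{k\ge1}EX_k=\theta-\tilde\theta,\qquad (E|X_k|^q)^{1/q}\le(C_2b^{-1/2})^k\quad(k\ge2). \tag{A.8}$$

*The supply of patients.* We have $\Pr\{N_1>(1-2\eta)n\}\le e^{-cn}$. Also,

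$$E\,2^{\sum_{k\ge2}kN_k}=\exp\Big\{\sum_{k\ge2}\lambda_k(2^k-1)\Big\}\le e^{\eta n/(2b)}.$$

Since $\log2>1/2$, Markov's inequality gives $\Pr(b\sum_{k\ge2}kN_k>\eta n)\le e^{-cn/b}$. The pilot uses at most $\eta n$ patients, so the patients run out with probability at most $2e^{-cn/b}$. At a Hellinger cost of $Ce^{-cn/b}$, we may thus assume an unlimited supply.

*The intensity.* The points (2.6) now form a Poisson process with finite intensity $\Lambda$. By (A.8),

$$\int w\,d\Lambda=\sqrt n\,\Sigma^{-1/2}(\theta-\tilde\theta). \tag{A.9}$$

By (A.7), $EX_1X_1^\top=\Gamma+O(b^{-1/2})$. The points with $k=1$ therefore contribute

$$\frac{I}{(1-3\eta)(1+10\eta)}+O(b^{-\tau})\preceq(1-4\eta+Cb^{-\tau})I$$

to $\int ww^\top d\Lambda$, where we used $\eta\le1/20$. The other points contribute a matrix of norm at most

$$C\sum_{k\ge2}\frac n{\lambda_k}\Big(\frac{C_2^2}b\Big)^k=\frac{Cb}\eta\sum_{k\ge2}\Big(\frac{4C_2^2}b\Big)^k\le\frac Cb .$$

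Hence, for large $b$,

$$\int ww^\top d\Lambda\preceq(1-2\eta)I. \tag{A.10}$$

*Large points under (C3a).* Fix $b$ large enough for the preceding steps and for $4C_2b^{-1/2}<1$. By (A.8),

$$\int|w|^qd\Lambda\le Cn^{1-q/2}\Big\{1+\sum_{k\ge2}(4^kb/\eta)^{q-1}(C_2b^{-1/2})^{qk}\Big\}\le Cn^{1-q/2}.$$

With $\ell=q$ and $\kappa=1/\log n$, the bound in Lemma A.2 is at most

$$C\{e^{-c(\log n)^2}+n^{1-q/2}+(\log n)^{2q}n^{2-q}\}\le Cn^{1-q/2}.$$

*Large points under (C3b).* Now $b=\lceil n^{1/3}\rceil$. A point with $k=1$ has length at most $Cb/\sqrt n$ unless $|y|>b$, an event of probability at most $2e^{-b/M}$.

For $k\ge2$, suppose that each of the $k$ blocks satisfies $\|\bar\psi-\tilde f\|_{\mathcal H}\le1/(4C_0)$. Then $|X_k|\le4^{-k}$, so again $|w|\le Cb/\sqrt n$. By (A.6) and (A.7), this condition fails with probability at most $2ke^{-cb}$.

Thus, when $\kappa$ is a sufficiently large multiple of $b/\sqrt n$,

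$$\Lambda(|w|>\kappa)\le2\lambda_1e^{-b/M}+2e^{-cb}\sum_{k\ge2}k\lambda_k\le Cne^{-cb}.$$

Cauchy–Schwarz and (A.10) give $\Lambda_1\le(Cne^{-cb})^{1/2}$. Since $\kappa^{-2}$ has order $n^{1/3}$, the bound in Lemma A.2 with $\ell=1$ is at most $Ce^{-cn^{1/3}}$.

*Conclusion.* In both cases, (2.7) and (A.9) show that, given a pilot in $\mathcal E$, the law of $T$ is within Hellinger distance $Cr(n)$ of $N(\theta,\Sigma/n)$. The matrix $\Sigma$ depends only on the pilot. Averaging over the pilot gives

$$H^2\{(T,\Sigma),(T^\circ,\Sigma)\}\le\Pr(\mathcal E^c)+Cr(n)^2\le Cr(n)^2. \tag{A.11}$$

Summing over the independent providers and using $\mathrm{TV}\le\sqrt2H$ proves (3.2). ∎

### A.4 | Proof of Theorem 3.2

*Upper bounds.* Choose $\varepsilon\in(0,1]$ with $\sigma^2\ge(1+\varepsilon)\sup_P\Gamma_{11}(P)$. Add to the first coordinate of $T_i$ independent Gaussian noise of variance $\{\sigma^2-(\Sigma_i)_{11}\}_+/n$. Applied to $T_i^\circ$, this operation gives exactly $N(a_i,\sigma^2/n)$ whenever $(\Sigma_i)_{11}\le\sigma^2$. By (3.1) and (A.11), the squared Hellinger error for each provider is at most $Cr(n)^2$. The upper bounds follow by summation.

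*Reduction of the lower bounds to clustering.* We will exhibit two types of provider that would be easier to tell apart from Gaussian estimates than from the original data.

Let $P^{(0)},P^{(1)}$ be laws in the class with $\beta=0$ and effects $0$ and $a^*>0$. Give the providers independent and identically distributed labels in $\{0,1\}$, and sample their patients from the corresponding law. Let $\pi_0$ be the Bayes probability of correctly labeling one provider from its $n$ patients. Let $\pi_1>\pi_0$ be the probability that a given threshold rule is correct when applied to an $N(a_i,\sigma^2/n)$ observation.

Apply this rule to the coordinates of any randomized $\widehat{\boldsymbol a}$. Given all the data and the randomization, the labels are independent. The conditional probability that label $i$ is guessed correctly is at most the larger of its two posterior probabilities. These upper bounds are independent across providers and have mean $\pi_0$. The number of correct guesses is therefore stochastically at most $\mathrm{Bin}(m,\pi_0)$. Under the Gaussian target it is exactly $\mathrm{Bin}(m,\pi_1)$. Averaging over the labels gives

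$$\mathcal D_{m,n}\ge\max_k\big[\Pr\{\mathrm{Bin}(m,\pi_1)\ge k\}-\Pr\{\mathrm{Bin}(m,\pi_0)\ge k\}\big].$$

Suppose that $\pi_0,\pi_1\in[1/4,3/4]$, and take $k=1+\lfloor(m-1)\pi_0\rfloor$. The derivative of $\Pr\{\mathrm{Bin}(m,t)\ge k\}$ in $t$ is $m\Pr\{\mathrm{Bin}(m-1,t)=k-1\}$. By Stirling's formula, it is at least $c\sqrt m$ for $\pi_0\le t\le\min(\pi_1,\pi_0+m^{-1/2})$. Hence

$$\mathcal D_{m,n}\ge c\min\{1,\sqrt m(\pi_1-\pi_0)\}. \tag{A.12}$$

Both constructions below shift a mean through a rare outcome, as in Bahadur and Savage (1956). In both, $y$ is independent of $x$, the nonconstant coordinates of $x$ are independent random signs, and $\pi_0,\pi_1\to1/2$. Write $\mu_0=h(0)$ and $u=\sqrt n\,a^*/\sigma$.

*Lower bound in (3.3).* Let $L=L_0\sqrt n$ with $L_0=3\sigma h'(0)/\Phi'(0)$, and let $\alpha=L^{-q}$. Under $P^{(l)}$, for $l=0,1$, set

$$y-\mu_0=\begin{cases}\pm\sqrt v&\text{with probability }1-\alpha,\\ L(l\pm\varsigma_l)&\text{with probability }\alpha,\end{cases}$$

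with equally likely signs. The two means are $\mu_0$ and $\mu_0+\alpha L$. Take $\varsigma_0^2=2$ and

$$v=\frac{\phi V(\mu_0)-2\alpha L^2}{1-\alpha},\qquad \varsigma_1^2=1+\alpha+\frac{\phi\{V(\mu_0+\alpha L)-V(\mu_0)\}}{\alpha L^2}.$$

Then each variance equals $\phi V$ evaluated at the corresponding mean. Since $q>2$, we have $v\to\phi V(\mu_0)$. Since $V$ is smooth near $\mu_0$, we have $\varsigma_1^2\to1$. The $q$th moments are bounded because $\alpha L^q=1$. Both laws therefore belong to $\mathcal P_q$ when $M$ and $n$ are large.

Here $a^*=h^{-1}(\mu_0+\alpha L)\sim\alpha L/h'(0)$, so $\Phi'(0)u\sim3n\alpha\to0$. Take equally likely labels. The two $n$-patient laws are within $n\alpha$ in total variation, which gives $\pi_0\le(1+n\alpha)/2$. The rule that guesses label 1 when the Gaussian observation is positive has

$$\pi_1=\tfrac12\{\tfrac12+\Phi(u)\}=\tfrac12+\{\tfrac32+o(1)\}n\alpha .$$

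Thus $\pi_1-\pi_0\ge n\alpha/2\ge cn^{1-q/2}$ for large $n$, and (A.12) applies.

*Lower bound in (3.4).* Let $L=n^{1/3}$ and $\alpha=e^{-L}$. Under $P^{(0)}$, let $y=\mu_0\pm1$ with equal probabilities. Under $P^{(1)}$, replace this outcome by $\mu_0+L$ with probability $\alpha$. Both laws belong to $\mathcal P_{\exp}$ when $M$ and $n$ are large, and $u$ has order $\sqrt n\,\alpha L$.

Put $\rho=(1-\alpha)^n$, and give label 1 probability $1/(1+\rho)$. Since $(P^{(1)})^{\otimes n}\ge\rho\,(P^{(0)})^{\otimes n}$, always guessing label 1 is a Bayes rule. Hence $\pi_0=1/(1+\rho)$.

For the Gaussian observation, guess label 0 when it falls below $-t\sigma/\sqrt n$, where $t=3n\alpha/u$ has order $n^{1/6}$. Using $\Phi(-t-u)\le e^{-tu}\Phi(-t)$ and $\rho\ge1-n\alpha$, we obtain for large $n$

$$\pi_1-\pi_0=\frac{\rho\,\Phi(-t)-\Phi(-t-u)}{1+\rho}\ge\frac{1-n\alpha-e^{-3n\alpha}}2\,\Phi(-t)\ge\frac{n\alpha}2\Phi(-t)\ge e^{-Cn^{1/3}}.$$

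Inequality (A.12) completes the proof. ∎

### A.5 | Proofs of the Corollaries

*Corollary 3.1.* Expectations of a function with values in $[0,1]$ differ by at most the total variation distance, which proves the first claim. For each fixed $\varepsilon$, both $\Delta$ and the sum of the failure probabilities in (3.1) tend to zero under the stated growth conditions. A diagonal choice of $\varepsilon\to0$ proves the second claim. ∎

*Corollary 4.1.* In model (2.2), given the $\Sigma_i$, the vectors $(\hat a_i^+)$ and $(\hat a_i^-)$ are jointly Gaussian and uncorrelated, and hence independent. The $\hat a_i^-$ are independent with laws $N\{a_i,(1+\omega^{-2})s_i^2\}$. The ratio is therefore exactly standard normal given the $\Sigma_i$ and the $\hat a_i^+$. Now apply (3.2). ∎

*Corollary 4.2.* Apply the upper bound argument of Appendix A.4 conditionally on the $e_i$ and the $P_i$, and then average. This gives the total variation bound.

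For an independent sample of size $m$ from a Gaussian location mixture with known variance and means in a known compact interval, the following results are available.

- With at most $K$ components, $K$ given, the denoised method of moments has 1-Wasserstein error at most $C\{\log(1/\alpha)/m\}^{1/(4K-2)}$ with probability at least $1-\alpha$, for $\alpha\le1/2$ (Wu and Yang 2020, Theorem 1).
- For a fixed mixture and a known upper bound on the order, BIC estimates the order consistently (Keribin 2000).
- At the true order, with distinct interior means and positive weights, the maximum likelihood estimator is asymptotically normal at rate $\sqrt m$, with covariance equal to the inverse Fisher information (Redner and Walker 1984).

The corresponding asymptotic statements are unaffected by a total variation error that tends to zero. Each group effect equals $a_0$ plus an atom of $\nu$ divided by $\sqrt n$, so (i) and (ii) follow. ∎
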